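\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\red}{\operatorname{red}}
\newcommand{\spn}{\operatorname{sp}}

\begin{document}

\title{The Optimal Loop-Gain Bound on the Convergence Rate of Message Passing for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the loop-gain analysis of Zhang, Cai and Fu can be taken for their message-passing linear solver, which extends Gaussian Belief Propagation (BP) to non-symmetric matrices. Suppose that the scaled diagonal dominance ratios of the rows have geometric mean at most $\mu<1$ on every edge and at most $\gamma\le\mu$ on every cycle, and that no cycle is shorter than $g$. We prove that the supremum of the asymptotic convergence rate over all such systems, of any size, is the root $\lambda\in[\gamma,\mu]$ of
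\[
(\mu/\lambda-1)^2=(1-\mu^2)\bigl(1-(\gamma/\lambda)^g\bigr).
\]
Hence the largest gain per node of a cycle does not by itself bound the rate. It can be arbitrarily small while the rate is arbitrarily close to one. On the other hand, $1-\lambda^2\ge\sqrt{(1-\mu^2)(1-\gamma^2)}$, which for fixed $\gamma$ is a square-root acceleration that needs no symmetry. As $\mu\to1$ with $\gamma$ and $g$ fixed, the leading term of $1-\lambda$ remains optimal for networks of degree at most five and, when $g=3$, for Gaussian BP.
\end{abstract}

\section{Introduction}\label{sec1}

Many estimation and optimisation tasks on a network reduce to a sparse linear system $Ax=b$ in which each node holds one equation and wants one unknown. When $A$ is symmetric and positive definite, Gaussian Belief Propagation (BP) is a natural distributed solver. Its convergence was proved under diagonal dominance in \cite{Weiss} and under generalised diagonal dominance in \cite{MJW}. The algorithm and the latter result were extended to non-symmetric matrices in \cite{CZF,Fanaskov}.

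The standard bound on the convergence rate is the spectral radius $\rho$ of the entrywise absolute value of the Jacobi iteration matrix. See \cite{MVR2,ZF} for bounds of this type in the symmetric case and \cite[Corollary~1]{ZCF} for the general case. This bound also holds for the Jacobi method, so it cannot explain why message passing is often faster. Finer error formulas are known for special families, such as Laplacian systems on cycles and regular graphs \cite{RT}.

Zhang, Cai and Fu \cite{ZCF} proposed a general explanation. They give each node a gain $\varrho_i$, the scaled diagonal dominance ratio of its row, and assume that $\varrho_i\varrho_j<1$ on every edge. From a recursive error bound they deduce that the asymptotic rate is at most $\lambda_\star$, the largest geometric mean of the gains around a simple loop \cite[Theorem~2]{ZCF}. The idea is attractive because the algorithm is exact on trees, so that only loops should matter.

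This statement has two readings. In \cite[Example~2]{ZCF} the simple loops are the cycles of the graph. We will see that the bound is false under this reading. The wording of \cite[Definition~3]{ZCF}, however, only forbids the base node of a loop to repeat. A loop may then travel back and forth between two distant cycles, and $\lambda_\star$ can be close to the largest edge gain however small the cycle gains are. Neither reading tells us what small gains on the cycles guarantee.

We answer this question exactly. Let $\mu<1$ and $\gamma\le\mu$ bound the geometric means of the gains on edges and on cycles, respectively, and let all cycles have length at least $g$. Our results are as follows.
\begin{itemize}
\item The rate is at most an explicit algebraic function $\Psi_g(\gamma,\mu)$, for arbitrary signs and degrees and without symmetry. We also bound the error at each iteration (Theorem~\ref{thm:1}).
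\item There are diagonally dominant systems whose rates approach $\Psi_g(\gamma,\mu)$ for every choice of $(\gamma,\mu,g)$. No better bound in terms of these data is therefore possible (Theorem~\ref{thm:2}).
\item As $\mu\to1$ with $\gamma$ and $g$ fixed, the worst rate is $1-(1+o(1))\sqrt{2(1-\mu)(1-\gamma^g)}$. This remains true for networks of degree at most five and, when $g=3$, for symmetric matrices (Corollary~\ref{cor:1}).
\item The rate $\lambda_\infty$ satisfies $1-\lambda_\infty^2\ge\sqrt{(1-\rho)(1-\gamma)}$, and the right-hand side cannot be multiplied by five (Corollary~\ref{cor:3}). For fixed $\gamma$, the gap $1-\rho$ of the standard bound is thus replaced by a gap of order $\sqrt{1-\rho}$.
\end{itemize}

Several of our tools are known. The unwrapped tree is from \cite{Weiss}, walk sums are from \cite{MJW}, and walks are grouped by their non-backtracking reductions in \cite{MVR1}. Chronological loop erasure is from \cite{Lawler}, and recursions over self-avoiding paths underlie the path-sum formulas of \cite{Giscard}. Products of row sums around circuits go back to Brualdi \cite{Brualdi}, whose circuits include those of length two. Sharp limits on how fast a random walk can move away from its origin were found by Vir\'ag \cite{Virag}, for reversible walks and in terms of volume. The new ingredients here are an inequality that survives the loop-erasure recursion without reversibility (Lemma~\ref{lem:key}) and the networks that show it to be sharp.

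Sections~\ref{sec2} and~\ref{sec3} state the problem and the algorithm. Section~\ref{sec4} develops the walk estimates, and Section~\ref{sec5} proves the upper and lower bounds. Examples follow in Section~\ref{sec6} and conclusions in Section~\ref{sec7}. Two elementary calculations are placed in the Appendix.

\section{Problem Formulation}\label{sec2}

Let $A=\{a_{ij}\}\in\mathbb{R}^{n\times n}$ have a positive diagonal. Its {\em induced graph} $G=\{V,E\}$ is undirected, with an edge between $i\ne j$ whenever $a_{ij}\ne0$ or $a_{ji}\ne0$. The set of neighbours of $i$ is $N_i$. A {\em walk} is a sequence of nodes in which consecutive nodes are adjacent, and its length is its number of steps. A {\em cycle} is a closed walk of length at least three with no repeated node other than its two ends. We write $L$ for the largest length of a walk with no repeated node.

For $D=\mathrm{diag}\{d_i\}>0$, define the {\em weights} and {\em gains}
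\begin{align}
w_{ij}=\frac{|a_{ij}|d_j}{a_{ii}d_i}\quad(j\ne i),\qquad w_{ii}=0,\qquad \varrho_i=\sum_{j}w_{ij},
\end{align}
and the norm $\|x\|_d=\max_i|x_i|/d_i$. The spectral radius of $W=\{w_{ij}\}$ does not depend on $D$ and is the number $\rho$ above. Following \cite{ZCF}, $A$ is {\em weakly $D$-scaled diagonally dominant} if $\varrho_i\varrho_j<1$ for all $(i,j)\in E$.

\begin{defn}\label{def:class}
Let $g\ge3$ be an integer and $0<\gamma\le\mu<1$. The class $\mathcal{A}_g(\gamma,\mu)$ consists of the matrices with positive diagonal, of any size, for which $G$ has no cycle shorter than $g$ and, for some $D$,
\begin{align}
\varrho_i\varrho_j&\le\mu^2 &&\text{for every edge }(i,j),\label{eq:edge}\\
\varrho_{i_1}\varrho_{i_2}\cdots\varrho_{i_\ell}&\le\gamma^{\ell} &&\text{for every cycle }(i_1,\ldots,i_\ell,i_1).\label{eq:cycle}
\end{align}
\end{defn}

\begin{rem}
Multiplying (\ref{eq:edge}) around a cycle gives (\ref{eq:cycle}) with $\gamma=\mu$. So neither $\gamma\le\mu$ nor $g=3$ is a restriction, and every weakly $D$-scaled diagonally dominant matrix belongs to one of these classes.
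\end{rem}

Let $x^\star=A^{-1}b$, and let $x^{(k)}$ be the $k$-th estimate of the algorithm in Section~\ref{sec3}. The {\em asymptotic convergence rate} is
\begin{align}
\lambda_\infty=\sup_{b}\ \limsup_{k\to\infty}\|x^{(k)}-x^\star\|^{1/k}.
\end{align}
Our problem is to find the supremum of $\lambda_\infty$ over $\mathcal{A}_g(\gamma,\mu)$. The answer uses the following functions.

\begin{defn}\label{def:psi}
For $0\le z\le1$, let
\begin{align}
\Phi(\mu,z)=\frac{\mu}{1+\sqrt{(1-\mu^2)(1-z)}}.\label{eq:Phi}
\end{align}
We denote by $\Psi_g(\gamma,\mu)$ the solution $\lambda\in[\gamma,\mu]$ of
\begin{align}
\lambda=\Phi\bigl(\mu,(\gamma/\lambda)^g\bigr).\label{eq:Psi}
\end{align}
\end{defn}

The right-hand side of (\ref{eq:Psi}) is continuous and decreasing in $\lambda$, and equals $\mu$ at $\lambda=\gamma$. The solution therefore exists and is unique, and uniqueness makes it continuous in $(\gamma,\mu)$. If $\gamma<\mu$, then $\gamma<\Psi_g(\gamma,\mu)<\mu$.

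\section{The Message-Passing Solver}\label{sec3}

We study Algorithm~1 of \cite{CZF,ZCF}. It starts from $a_{i\to j}^{(0)}=a_{ii}$ and $b_{i\to j}^{(0)}=b_i$. At iteration $k\ge1$, node $i$ sends to each $j\in N_i$ the messages
\begin{align}
a_{i\to j}^{(k)}=a_{ii}-\sum_{v\in N_i\setminus j}\frac{a_{iv}a_{vi}}{a_{v\to i}^{(k-1)}},\qquad
b_{i\to j}^{(k)}=b_i-\sum_{v\in N_i\setminus j}\frac{a_{iv}b_{v\to i}^{(k-1)}}{a_{v\to i}^{(k-1)}}.\label{eq:alg}
\end{align}
Its estimate is $x_i^{(k)}=b_i^{(k)}/a_i^{(k)}$, where $a_i^{(k)}$ and $b_i^{(k)}$ are given by (\ref{eq:alg}) with the sums taken over all of $N_i$. For symmetric positive definite $A$ this is Gaussian BP. The algorithm does not use $D$, $\gamma$ or $\mu$.

\section{Walk Analysis for Loopy Graphs}\label{sec4}

In this section we express the error through a generating function of walks, and then estimate that function by erasing loops.

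\subsection{Walks and the Unwrapped Tree}

The weight of a walk $p=(i_0,\ldots,i_\ell)$ is $w(p)=w_{i_0i_1}\cdots w_{i_{\ell-1}i_\ell}$. A {\em reversal} is a segment $(u,v,u)$. Replacing reversals by $(u)$ until none remains gives a unique walk, whose length is the {\em reduced length} $\red(p)$. For $t\ge1$, define
\begin{align}
Z_i(t)=\sum_{p\text{ starting at }i}w(p)\,t^{\red(p)}.
\end{align}
A change of $D$ multiplies $w(p)$ by a positive factor depending only on the two ends of $p$. It therefore does not affect whether $Z_i(t)$ is finite.

The next lemma is a form of the standard unwrapped tree argument \cite{Weiss,MJW,ZCF}.

\begin{lem}\label{lem:walk}
Suppose $A$ is weakly $D$-scaled diagonally dominant, and let $t\ge1$. Then $A$ is invertible, the algorithm is well defined, and the following hold.
\begin{itemize}
\item[(a)] $|x_i^{(k)}-x_i^\star|/d_i\le t^{-(k+1)}Z_i(t)\|x^\star\|_d$ for all $i$ and $k\ge1$.
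\item[(b)] If all off-diagonal entries of $A$ are non-positive and $Z_i(t)=\infty$ for some $i$, then $\lambda_\infty\ge1/t$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Choose $\mu\in(0,1)$ satisfying (\ref{eq:edge}). For a walk of positive weight and length $\ell\ge1$, write $w(p)$ as $\varrho_{i_0}\cdots\varrho_{i_{\ell-1}}$ times a product of the ratios $w_{uv}/\varrho_u$. Pairing consecutive gains bounds the first factor by $\max\{1,\varrho_{i_0}\}\mu^{\ell-1}$. The second factor sums to at most one over the walks of length $\ell$ from $i_0$. Hence
\begin{align}
\rho\le\mu,\qquad M:=\max_iZ_i(1)<\infty,\label{eq:M}
\end{align}
and $A$ is invertible.

The infinite unwrapped tree at $i$ has one node for each walk from $i$ without reversals. This node is a copy of the last node of the walk, and its parent is obtained by deleting the last step. Walks $p$ from $i$ in $G$ correspond bijectively to walks from the root of the tree, and the latter end at depth $\red(p)$.

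Give each tree node of depth at most $k$ a copy of its equation, and drop the unknowns of depth $k+1$. Call the solution $\breve x$. By (\ref{eq:M}), every principal submatrix of this system is invertible through an absolutely convergent Neumann series. Gaussian elimination from the leaves therefore has non-zero pivots. This elimination is exactly (\ref{eq:alg}), so $x_i^{(k)}$ is the root entry of $\breve x$.

The copy of $x^\star$ on the tree satisfies the same equations with the dropped terms restored. Thus $y_u=(x_u^\star-\breve x_u)/d_u$ satisfies
\[
y_u=\sum_{v\text{ of depth}\,\le k}\pm w_{uv}y_v+\sum_{v\text{ of depth }k+1}\pm w_{uv}\frac{x_v^\star}{d_v},
\]
where $v$ runs over the tree neighbours of $u$ and the sign is that of $-a_{uv}$. Let $H_i(\ell)$ be the total weight of the walks from the root that reach depth $\ell$ for the first time at their last node. Iterating the last equation gives
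\begin{align}
|x_i^{(k)}-x_i^\star|/d_i\le H_i(k+1)\|x^\star\|_d,\label{eq:H}
\end{align}
with equality if the off-diagonal entries are non-positive and $x_v^\star=d_v$ for all $v$.

Part (a) follows from $t^{k+1}H_i(k+1)\le Z_i(t)$. For (b), cut each walk ending at depth $\ell$ at its first visit to that depth. This gives $Z_i(t)\le M\sum_{\ell\ge0}t^\ell H_i(\ell)$. If $Z_i(t)=\infty$, then $\limsup_\ell H_i(\ell)^{1/\ell}\ge1/t$, and the equality case of (\ref{eq:H}) applies.
\end{IEEEproof}

\subsection{Loop Erasure}

We follow a walk from $i$ while keeping a {\em stack} $\pi$, which is a walk from $i$ to the current node with no repeated node. Initially $\pi=(i)$. A step from the current node $v$ to $j\in N_v$ is of one of three types.
\begin{itemize}
\item It is {\em forward} if $j\notin\pi$. Then $j$ is appended to $\pi$.
\item It is {\em backward} if $j$ is the predecessor of $v$ in $\pi$. Then $v$ is deleted.
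\item It is {\em closing} if $j$ is an earlier node of $\pi$. Then all nodes after $j$ are deleted. Together with $j$, they form a cycle.
\end{itemize}
Pair each backward step with the forward step that most recently appended the deleted node. The pair, and its backward step, are called {\em clean} if no closing step occurs between its two steps.

For the rest of this section, fix $g\ge3$ and $0<\gamma\le\mu<1$, and put
\begin{align}
t=1/\Psi_g(\gamma,\mu),\qquad z=(\gamma t)^g.\label{eq:tz}
\end{align}
Then $1<t\le1/\gamma$ and $0<z\le1$, and (\ref{eq:Psi}) reads
\begin{align}
\mu t=1+\sqrt{(1-\mu^2)(1-z)}.\label{eq:mut}
\end{align}
Give a forward step the {\em score} $1$, a clean backward step the score $\mu^2$, any other backward step the score $(\mu t)^2$, and a closing step the score $z$. Let $\sigma(p)$ be the product of the scores of the steps of $p$.

\begin{lem}\label{lem:score}
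Suppose $G$ has no cycle shorter than $g$, and the non-negative numbers $\varrho_v$ satisfy (\ref{eq:edge})--(\ref{eq:cycle}). Then every walk $p=(i_0,\ldots,i_\ell)$ satisfies
\[
\varrho_{i_0}\cdots\varrho_{i_{\ell-1}}\,t^{\red(p)}\le\max\{1,\varrho_{i_0}\}\,t^L\sigma(p).
\]
\end{lem}

\begin{IEEEproof}
The steps of $p$ are partitioned into forward--backward pairs, erased cycles (one for each closing step), and the at most $L$ steps of the final stack.

All steps between the two steps of a clean pair are themselves matched in clean pairs, nested like brackets. Working from the inside out, we can delete all clean pairs as reversals. Hence $\red(p)$ is at most the number of steps that do not belong to a clean pair.

Charge each step the gain of the node it leaves, and a further factor $t$ unless it belongs to a clean pair. A clean pair is charged at most $\mu^2$, and any other pair at most $(\mu t)^2$. A cycle of length $\ell'\ge g$ is charged at most $(\gamma t)^{\ell'}\le z$. Pairing consecutive gains from the far end of the final stack shows that its charge is at most $\max\{1,\varrho_{i_0}\}t^L$. Multiplying these bounds proves the lemma.
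\end{IEEEproof}

\subsection{A Key Inequality}

When $\gamma<\mu$, the score $(\mu t)^2$ exceeds one, so $\sigma(p)$ can be exponentially large. We now show that its mean is at most one for every killed Markov chain on $G$.

\begin{lem}\label{lem:key}
Let $q_{vj}\ge0$ for $j\in N_v$, with $\kappa_v:=1-\sum_{j\in N_v}q_{vj}>0$ for all $v$. Let $q(p)$ be the product of the $q_{vj}$ along $p$, and let $\kappa(p)$ be the value of $\kappa$ at the last node of $p$. Then, for every $i$,
\begin{align}
\sum_{p\text{ starting at }i}q(p)\,\sigma(p)\,\kappa(p)\le1.\label{eq:key}
\end{align}
\end{lem}

\begin{IEEEproof}
Regard $q_{vj}$ as the probability of a step. Add at each node $v$ a {\em stop} move with probability $\kappa_v$ and score $z$. The {\em value} of a sequence of moves is the product of their probabilities and scores.

Let $\pi$ be a stack with last node $v$. A {\em $\pi$-run} is a finite sequence of moves that starts from $\pi$ and ends with the first move that stops or deletes $v$. It is scored as if $v$ had just been appended. In particular, a final backward step is clean exactly when the run has no closing step. We split the total value of the $\pi$-runs into three parts:
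\begin{itemize}
\item $c_\pi$, from runs ending with a clean backward step;
\item $u_\pi$, from the other runs that delete $v$ but not its predecessor;
\item $e_\pi$, from runs that stop or that also delete the predecessor of $v$.
\end{itemize}
Runs of the first kind contain no closing step, and runs of the second kind contain at least one. We claim that
\begin{align}
u_\pi+e_\pi\le z(1-c_\pi).\label{eq:inv}
\end{align}
Since $G$ is finite, we may use downward induction on the length of $\pi$. Assume (\ref{eq:inv}) for all extensions $\pi j$ with $j\in N_v\setminus\pi$. This assumption is empty if $\pi$ cannot be extended.

Let $\alpha$ be the probability of the backward step from $v$, with $\alpha=0$ if $\pi=(i)$. Let $\delta>0$ be the total probability of the closing steps from $v$ and the stop. With sums over $j\in N_v\setminus\pi$, put
\begin{align*}
C&=\sum_jq_{vj}c_{\pi j},& U&=\sum_jq_{vj}u_{\pi j},\\
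F&=z\delta+\sum_jq_{vj}e_{\pi j},& Y&=\delta+\sum_jq_{vj}(1-c_{\pi j}).
\end{align*}
The probabilities at $v$ sum to one, so $S:=1-C=\alpha+Y$. The induction hypothesis gives
\begin{align}
U\ge0,\qquad F\ge0,\qquad U+F\le zY.\label{eq:triangle}
\end{align}
In fact $F>0$, so $U<Y\le S$, that is, $C+U<1$.

A $\pi$-run first makes any number of excursions that return to the stack $\pi$, each counted in $C$ or in $U$. It then ends with the backward step from $v$ or with a sequence counted in $F$. The backward step is clean exactly when all the excursions are counted in $C$. Summing the geometric series gives
\[
c_\pi=\frac{\mu^2\alpha}{S},\qquad
u_\pi+e_\pi=(\mu t)^2\alpha\Bigl(\frac1{S-U}-\frac1S\Bigr)+\frac{F}{S-U}.
\]
After multiplication by $S(S-U)$, the claim (\ref{eq:inv}) becomes
\begin{align}
(\mu t)^2\alpha U+FS\le z(S-U)\bigl((1-\mu^2)\alpha+Y\bigr).\label{eq:affine}
\end{align}
For fixed $\alpha$ and $Y$, both sides are affine in $(U,F)$. It is enough to check the three vertices of the triangle (\ref{eq:triangle}). The inequality is immediate at $(0,0)$ and at $(0,zY)$. At $(zY,0)$, the right-hand side divided by $z$ is
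\begin{align*}
&\bigl(\alpha+(1-z)Y\bigr)\bigl((1-\mu^2)\alpha+Y\bigr)\\
&\qquad=(1-\mu^2)\alpha^2+(1-z)Y^2+\bigl(1+(1-\mu^2)(1-z)\bigr)\alpha Y\\
&\qquad\ge\Bigl(1+\sqrt{(1-\mu^2)(1-z)}\Bigr)^2\alpha Y=(\mu t)^2\alpha Y,
\end{align*}
by the arithmetic--geometric mean inequality and (\ref{eq:mut}). This proves (\ref{eq:affine}) and completes the induction.

Finally, take $\pi=(i)$. The node $i$ is never deleted, so $c_\pi=u_\pi=0$ and every run is a walk followed by a stop. Thus $e_\pi$ is $z$ times the sum in (\ref{eq:key}), while (\ref{eq:inv}) says that $e_\pi\le z$.
\end{IEEEproof}

\section{Worst-Case Convergence Rate}\label{sec5}

We first prove the upper bound, then construct systems that match it, and finally derive some simpler expressions.

\subsection{General Upper Bound}

\begin{thm}\label{thm:1}
Suppose $A\in\mathcal{A}_g(\gamma,\mu)$, with scaling matrix $D$. Then, for all $s\in(\mu,1)$, $i\in V$ and $k\ge1$,
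\begin{align}
\frac{|x_i^{(k)}-x_i^\star|}{d_i}\le\frac{\max\{1,\varrho_i/s\}}{1-s}\,\Psi_g\Bigl(\frac\gamma s,\frac\mu s\Bigr)^{k+1-L}\|x^\star\|_d.\label{eq:finite}
\end{align}
In particular, $\lambda_\infty\le\Psi_g(\gamma,\mu)$.
\end{thm}

\begin{IEEEproof}
Put $q_{vj}=sw_{vj}/\varrho_v$, with $q_{vj}=0$ if $\varrho_v=0$. Then $w_{vj}=(\varrho_v/s)q_{vj}$ and $\kappa_v\ge1-s$. The numbers $\varrho_v/s$ satisfy (\ref{eq:edge})--(\ref{eq:cycle}) with the parameters $(\gamma/s,\mu/s)$. Define $t$ and $\sigma$ with these parameters. Lemmas~\ref{lem:score} and~\ref{lem:key} give
\[
Z_i(t)\le\max\{1,\varrho_i/s\}\,t^L\sum_{p\text{ starting at }i}q(p)\sigma(p)\le\frac{\max\{1,\varrho_i/s\}}{1-s}\,t^L.
\]
Now (\ref{eq:finite}) follows from Lemma~\ref{lem:walk}(a). Hence $\lambda_\infty\le\Psi_g(\gamma/s,\mu/s)$, and we let $s\to1$.
\end{IEEEproof}

\subsection{Matching Lower Bound}

The slow systems are deep trees decorated with short cycles. A walk that returns along a tree branch cancels its earlier steps, unless it has gone around a cycle in between. Occasional cycles therefore let the walk advance in the unwrapped tree while taking many of its steps on edges of gain $\mu$.

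\begin{thm}\label{thm:2}
Let $g\ge3$, $0<\gamma\le\mu<1$ and $\varepsilon>0$.
\begin{itemize}
\item[(a)] Some $A\in\mathcal{A}_g(\gamma,\mu)$ has $\lambda_\infty>\Psi_g(\gamma,\mu)-\varepsilon$.
\item[(b)] Some $A\in\mathcal{A}_g(\gamma,\mu)$ with all $|N_i|\le5$ has $\lambda_\infty>\Phi(\mu,\gamma^g)-\varepsilon$.
\item[(c)] Some symmetric positive definite $A\in\mathcal{A}_3(\gamma,\mu)$ has $\lambda_\infty>\Phi(\mu,(\gamma/\mu)^3)-\varepsilon$.
\end{itemize}
In (a) and (b) we can take $D=I$ and all $\varrho_i\le\mu$, so that $A$ is strictly diagonally dominant.
\end{thm}

\begin{IEEEproof}
We may assume $\gamma<\mu$, because the classes increase with $\gamma$ and the three bounds are continuous.

{\em Step 1: Two networks.} Let $T$ be the complete $m$-ary tree of depth $h$, where $m\ge2$, and let $0<r<\mu/2$. Give each step to a parent the weight $r$ and each step to a child the weight $r/m$. We add edges in one of two ways and take $A=I-W$, where $W$ is the resulting matrix of weights.

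{\em Network I.} Attach to each tree node $v$ its own cycle $(v,v_1,\ldots,v_{g-1},v)$. Its first step has weight $\mu-2r$, its other steps have weight $(\gamma^g/\mu)^{1/(g-1)}\le\gamma$, and the opposite steps have weight zero. With $D=I$, all gains are at most $\mu$. The attached cycles are the only cycles, and each has a product of gains at most $\gamma^g$. So $A\in\mathcal{A}_g(\gamma,\mu)$, and the degrees are at most $m+3$. In this network, a {\em link} is one trip around an attached cycle in the given direction. Its weight is
\[
\omega_{\rm I}=(1-2r/\mu)\gamma^g.
\]
Every depth is called {\em admissible}.

{\em Network II.} Put $\eta=\gamma^3/\mu^2\le\gamma$ and
\[
\omega_{\rm II}=(1-4r^2/\mu^2)\eta.
\]
Join every two siblings of odd depth by an edge of weight $\omega_{\rm II}/(m-1)$ in both directions. Here a {\em link} is one step between siblings, and only odd depths are admissible.

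To check that $A\in\mathcal{A}_3(\gamma,\mu)$, take $d_v=1$ at even depths and $d_v=\mu^2/(2r\eta)$ at odd depths. The gains are then at most $\mu^2/\eta$ at even depths, and at most $4r^2\eta/\mu^2+\omega_{\rm II}=\eta$ at odd depths. This gives (\ref{eq:edge}). An edge from a node of odd depth to one of its children is a bridge, so a cycle contains at most one node of even depth. A cycle of length $\ell$ thus has a product of gains at most $(\mu^2/\eta)\eta^{\ell-1}=\gamma^3\eta^{\ell-3}\le\gamma^\ell$.

For $\Delta=\mathrm{diag}\{m^{\mathrm{depth}(v)/2}\}$, the matrix $\Delta^{-1}A\Delta$ is symmetric. It is positive definite because $\rho<1$. This similarity preserves the class, the signs, and the finiteness of $Z_v(t)$. We may therefore count walks with the original weights in both networks.

{\em Step 2: Blocks.} Fix $t>1$. A {\em block} is a walk in $T$, possibly of length zero, between nodes of admissible depth, followed by a link. Its {\em profile} $y=(y_0,\ldots,y_\ell)$ is the sequence of depths along its tree part. Write
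\[
|y|=\ell,\qquad \spn(y)=y_0+y_\ell-2\min_jy_j.
\]
Fix a starting node and a profile. The corresponding tree walks have equal weights, with total $r^{|y|}$. A uniformly random one is obtained by choosing a uniform child at each step away from the root.

Let $o$ be the ancestor of the starting node at depth $\min_jy_j$. The last node of the random tree walk is uniform among the descendants of $o$ at depth $y_\ell$. Let $J$ be the number of edges common to the paths from $o$ to the two ends of the walk. The tree part reduces to a path of length $\spn(y)-2J$, and
\[
\Pr(J\ge j)\le m^{-j},\qquad \mathbb{E}J\le1/(m-1).
\]

Now concatenate several blocks and reduce each tree part. No reversal remains in Network~I. Indeed, links use no tree edges, and two consecutive links meet in $(v_{g-1},v,v_1)$, where $v_{g-1}\ne v_1$. Each block therefore adds $\spn(y)-2J+g$ to the reduced length, and Jensen's inequality gives $\mathbb{E}\,t^{-2J}\ge t^{-2/(m-1)}$.

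In Network~II, keep only blocks that have $J=0$ and whose link is not the reverse of the preceding link. Again no reversal remains, and each block adds $\spn(y)+1$. Whatever the earlier blocks are, the fraction of the weight that is kept is at least $(1-\frac1m)(1-\frac1{m-1})=1-\frac2m$.

In both networks, appending a block with profile $y$ in all permitted ways thus multiplies $w(p)t^{\red(p)}$ by a total factor of at least $\theta r^{|y|}t^{\spn(y)}$, where $\theta$ is
\begin{align}
\theta_{\rm I}=\omega_{\rm I}\,t^{\,g-2/(m-1)}\qquad\text{or}\qquad\theta_{\rm II}=\omega_{\rm II}\,t\,(1-2/m).\label{eq:theta}
\end{align}

{\em Step 3: A criterion for divergence.} Let $K_h$ be the matrix indexed by the admissible depths whose $(a,a')$ entry is the sum of $r^{|y|}t^{\spn(y)}$ over all profiles from $a$ to $a'$ inside $[0,h]$. Its entries are finite because $2r<1$ and $\spn(y)\le2h$. Reversing profiles shows that it is symmetric.

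Different sequences of blocks give different walks. For a tree node $v$ of admissible depth $a$, Step~2 therefore gives
\[
Z_v(t)\ge\sum_{\nu\ge0}\theta^\nu(K_h^\nu\mathbf 1)_a.
\]
Let $\rho(K_h)$ be the spectral radius of $K_h$. Since $K_h$ is non-negative, $\mathbf 1^TK_h^\nu\mathbf 1\ge\rho(K_h)^\nu$. So $Z_v(t)=\infty$ for some $v$ whenever $\theta\rho(K_h)>1$.

By the Rayleigh quotient, $\rho(K_h)$ is at least the average row sum. Every row with $\ell\le a\le h-\ell$ includes all profiles of length at most $\ell$, unaffected by the boundary. Let $h\to\infty$ and then $\ell\to\infty$. This shows that $\liminf_h\rho(K_h)\ge\Sigma$, where $\Sigma$ is the sum of $r^{|y|}t^{\spn(y)}$ over all $\pm1$ paths on $\mathbb{Z}$ from $0$. For Network~II, the paths must end at an even level.

Write $r=\beta/(1+\beta^2)$ with $0<\beta<1$, and suppose that $\zeta:=t\beta<1$. By Lemma~\ref{lem:paths} in the Appendix, $\Sigma=(1+\beta^2)\sum\zeta^{i+j}$. The sum is over all $i,j\ge0$ for Network~I, and over those with $i+j$ even for Network~II. Hence
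\begin{align}
\Sigma_{\rm I}=\frac{1+\beta^2}{(1-\zeta)^2},\qquad
\Sigma_{\rm II}=\frac{1+\zeta^2}{(1+\zeta)^2}\,\Sigma_{\rm I}.\label{eq:Sigma}
\end{align}
By Lemma~\ref{lem:walk}(b), we have shown that
\begin{align}
\theta\,\Sigma>1\quad\Longrightarrow\quad\lambda_\infty\ge1/t\ \text{ for all large }h.\label{eq:crit}
\end{align}

{\em Step 4: Choice of parameters.} Given $z\in(0,1)$, put $\tau=1/\Phi(\mu,z)$ and take $\beta$ and $r$ from Lemma~\ref{lem:beta} in the Appendix. For every $t\in(\tau,1/\beta)$, that lemma gives
\begin{align}
z(1-2r/\mu)\,\Sigma_{\rm I}=\frac{(1-\tau\beta)^2}{(1-t\beta)^2}>1.\label{eq:super}
\end{align}
We verify the hypothesis of (\ref{eq:crit}) for each such $t$. The three assertions then follow by taking $t$ close to $\tau$.

For (a), use Network~I with $z=(\gamma/\Psi_g(\gamma,\mu))^g$, so that $\tau=1/\Psi_g(\gamma,\mu)$. As $m\to\infty$, $\theta_{\rm I}$ tends to $(\gamma t)^g(1-2r/\mu)\ge z(1-2r/\mu)$. Thus $\theta_{\rm I}\Sigma_{\rm I}>1$ for large $m$.

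For (b), use Network~I with $m=2$ and $z=\gamma^g$. Then $\theta_{\rm I}=\omega_{\rm I}t^{g-2}\ge z(1-2r/\mu)$, and (\ref{eq:super}) applies.

For (c), use Network~II with $z=(\gamma/\mu)^3=\eta/\mu$. Since $\zeta\ge\beta$ and $\mu t>1$,
\[
\frac{(1+\zeta)^2}{1+\zeta^2}=1+\frac{2t\beta}{1+\zeta^2}\le1+2tr\le\mu t\,(1+2r/\mu).
\]
It follows that $\omega_{\rm II}\,t\,\Sigma_{\rm II}\ge z(1-2r/\mu)\Sigma_{\rm I}>1$. Thus $\theta_{\rm II}\Sigma_{\rm II}>1$ for large $m$.
\end{IEEEproof}

\subsection{Simpler Characterisations of the Rate}

\begin{cor}\label{cor:1}
For all $g\ge3$ and $0<\gamma\le\mu<1$,
\begin{align}
\sup_{A\in\mathcal{A}_g(\gamma,\mu)}\lambda_\infty=\Psi_g(\gamma,\mu).\label{eq:exact}
\end{align}
As $\mu\to1$ with $\gamma$ and $g$ fixed,
\begin{align}
1-\sup_{A\in\mathcal{A}_g(\gamma,\mu)}\lambda_\infty=(1+o(1))\sqrt{2(1-\mu)(1-\gamma^g)}.\label{eq:asym}
\end{align}
Formula (\ref{eq:asym}) also holds for the subclass with all $|N_i|\le5$ and, if $g=3$, for the subclass of symmetric matrices.
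\end{cor}

\begin{IEEEproof}
Theorems~\ref{thm:1} and~\ref{thm:2}(a) give (\ref{eq:exact}). Since $\Psi_g(\gamma,\mu)\ge\Phi(\mu,0)\to1$, the upper bound and the three lower bounds all have the form $\Phi(\mu,z)$ with $z\to\gamma^g$. Expanding (\ref{eq:Phi}) gives (\ref{eq:asym}) in each case.
\end{IEEEproof}

\begin{rem}\label{rem:false}
All three lower bounds exceed $\Phi(\mu,0)=\mu/(1+\sqrt{1-\mu^2})$, however small $\gamma$ is. This number is the rate of Chebyshev acceleration for an iteration matrix with real spectrum in $[-\mu,\mu]$ \cite{Saad}, and it tends to one with $\mu$. So, for every $\varepsilon>0$, there are systems with $\lambda_\infty>1-\varepsilon$ in which every cycle has gain per node below $\varepsilon$. They can be chosen strictly diagonally dominant, or chosen symmetric. When simple loops are read as cycles, \cite[Theorem~2]{ZCF} therefore fails, and it cannot be repaired by any function of $\lambda_\star>0$ alone with values below one.
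\end{rem}

The gap $1-\Psi_g$ behaves like the geometric mean of $1-\mu$ and $1-\gamma$. To see this, let $\lambda=\Psi_g(\gamma,\mu)$ and $z=(\gamma/\lambda)^g$. By (\ref{eq:Psi}), $(\mu-\lambda)^2=(1-\mu^2)\lambda^2(1-z)$. Adding $(1-\mu^2)(1-\lambda^2)$ to both sides gives $(1-\mu\lambda)^2=(1-\mu^2)(1-\lambda^2z)$. Since $\gamma^g\le\lambda^2z\le\gamma^2$,
\begin{align}
\sqrt{(1-\mu^2)(1-\gamma^2)}\le1-\mu\Psi_g(\gamma,\mu)\le\sqrt{(1-\mu^2)(1-\gamma^g)}.\label{eq:sandwich}
\end{align}

\begin{cor}\label{cor:2}
Suppose $A\in\mathcal{A}_g(\gamma,\mu)$, with scaling matrix $D$. Then
\begin{align}
1-\lambda_\infty^2\ge\sqrt{(1-\mu^2)(1-\gamma^2)}.\label{eq:gm}
\end{align}
Moreover, for $0<\epsilon<1$, we have $\|x^{(k)}-x^\star\|_d\le\epsilon\|x^\star\|_d$ whenever
\begin{align}
k\ge L+\frac{2}{\sqrt{(1-\mu)(1-\gamma)}}\,\ln\frac{4\max\{1,\max_i\varrho_i\}}{(1-\mu)\epsilon}.\label{eq:count}
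\end{align}
\end{cor}

\begin{IEEEproof}
As $\Psi_g\le\mu$, we have $1-\Psi_g^2\ge1-\mu\Psi_g$, so (\ref{eq:gm}) follows from Theorem~\ref{thm:1} and (\ref{eq:sandwich}). Next take $s=(1+\mu)/2$, for which $s^2\ge\mu\ge\gamma$. The same estimate gives
\[
\Psi_g(\gamma/s,\mu/s)^2\le1-\sqrt{(1-\mu)(1-\gamma)}\le\exp\bigl(-\sqrt{(1-\mu)(1-\gamma)}\bigr).
\]
Substituting this in (\ref{eq:finite}) and using $s\ge1/2$ proves the second assertion.
\end{IEEEproof}

\begin{rem}
An initial delay such as $L$ cannot be omitted from (\ref{eq:count}). Take $A=I-W$ on a path of $L+1$ nodes, with $w_{i,i+1}=\mu$ and all other weights zero. This matrix lies in $\mathcal{A}_g(\gamma,\mu)$ for every $g$ and every $\gamma\le\mu$. For $x^\star=\mathbf 1$ and $k<L$, the equality case of (\ref{eq:H}) shows that the error at the first node is $\mu^{k+1}$.
\end{rem}

The edge gain $\mu$ may exceed $\rho$. Our last result expresses the acceleration through $\rho$ itself.

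\begin{cor}\label{cor:3}
Every $A\in\mathcal{A}_g(\gamma,\mu)$ satisfies
\begin{align}
1-\lambda_\infty^2\ge\sqrt{(1-\rho\mu)(1-\rho\gamma)}\ge\sqrt{(1-\rho)(1-\gamma)}.\label{eq:rho}
\end{align}
Conversely, every class $\mathcal{A}_3(\gamma,\mu)$ contains a matrix with $1-\lambda_\infty^2<5\sqrt{(1-\rho)(1-\gamma)}$.
\end{cor}

\begin{IEEEproof}
For $\rho'\in(\rho,1)$, the vector $\xi=(\rho'I-W)^{-1}\mathbf 1$ is positive and satisfies $W\xi\le\rho'\xi$. Replace $d_i$ by $d_i\sqrt{\xi_i}$. By the Cauchy--Schwarz inequality, the new gain of node $i$ is
\[
\sum_jw_{ij}\sqrt{\xi_j/\xi_i}\le\sqrt{\varrho_i\rho'}.
\]
Hence $A\in\mathcal{A}_g(\sqrt{\rho'\gamma},\sqrt{\rho'\mu})$. Apply (\ref{eq:gm}) and let $\rho'\to\rho$ to get (\ref{eq:rho}).

For the converse, (\ref{eq:sandwich}) gives
\[
1-\Psi_3^2\le2(1-\mu\Psi_3)\le2\sqrt6\,\sqrt{(1-\mu)(1-\gamma)}.
\]
Since $2\sqrt6<5$ and $\rho\le\mu$ by (\ref{eq:M}), Theorem~\ref{thm:2}(a) supplies the required matrix.
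\end{IEEEproof}

\section{Illustrating Examples}\label{sec6}

\subsection{Example 1: Two Triangles and a Bridge}

Six nodes are enough for the rate to exceed the gain per node of every cycle. Let $D=I$ and
\[
A=\begin{bmatrix}
1&-0.4&0&-0.4&0&0\\
0&1&-0.1&0&0&0\\
-0.1&0&1&0&0&0\\
-0.4&0&0&1&-0.4&0\\
0&0&0&0&1&-0.1\\
0&0&0&-0.1&0&1
\end{bmatrix}.
\]
Here $\varrho_1=\varrho_4=0.8$ and the other gains are $0.1$. The only cycles are $(1,2,3,1)$ and $(4,5,6,4)$. Each has gain per node $0.008^{1/3}=0.2$.

Consider the walks from node $1$ made of trips around a triangle, each optionally followed by one crossing of the bridge $(1,4)$. They have no reversals, so
\[
Z_1(t)\ge\sum_{\nu\ge0}\bigl(0.004\,t^3(1+0.4t)\bigr)^\nu.
\]
At $t=4.5$ the ratio of this series is $1.0206$. Lemma~\ref{lem:walk}(b) gives $\lambda_\infty\ge2/9>0.2$.

\subsection{Example 2: Large Trees with Triangles}

Take Network~I with $g=3$ and $D=I$. Restricting the tree weights to functions of the depth shows that $\rho\ge2r\cos(\pi/(h+2))$. So $\rho$ is close to $\mu$ when $h$ is large and $r$ is close to $\mu/2$.

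Now start at a non-tree node of the triangle at the root, go down the tree to a leaf, go around its triangle, return to the root, and complete the first triangle. This is a simple loop in the literal sense of \cite[Definition~3]{ZCF}, and its gain per node tends to $\mu$ as $h\to\infty$. Thus $\rho$ and the literal $\lambda_\star$ can both be arbitrarily close to $\mu$, whereas Theorem~\ref{thm:1} gives $\Psi_3(\gamma,\mu)$ for all $r$, $m$ and $h$.

Table~\ref{tab:1} lists some rounded values. Its last two columns are the lower bounds on the worst case from Theorem~\ref{thm:2}(b) and (c). In the third row, the guaranteed gap $1-\Psi_3$ is about $130$ times $1-\mu$.

\begin{table}[ht]
\caption{Worst-case rates for $g=3$}\label{tab:1}
\centering
\begin{tabular}{cc|c|cc}
\hline
$\mu$&$\gamma$&Exact value $\Psi_3$&Lower bound, degree $\le5$&Lower bound, symmetric\\
\hline
0.99&0.5&0.8781&0.8746&0.8748\\
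0.99&0.9&0.9423&0.9223&0.9249\\
0.9999&0.5&0.9869&0.9868&0.9868\\
0.9999&0.9&0.9928&0.9926&0.9926\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec7}

We have found the exact worst-case asymptotic rate of the message-passing solver on weakly scaled diagonally dominant systems with given bounds on the edge gains, the cycle gains and the cycle lengths. Small cycle gains do not keep the rate away from one. They do enlarge the gap from $1-\mu$ to the order of $\sqrt{(1-\mu)(1-\gamma)}$, and for fixed $g$ this is all that can be guaranteed.

Our lower bounds concern the synchronous algorithm of Section~\ref{sec3}, not all distributed solvers. For degree at most five, and for symmetric matrices with $g=3$, we have determined the worst case only to leading order as $\mu\to1$. The exact values for these subclasses, and the best constant in Corollary~\ref{cor:3}, are left open.

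\section*{Appendix}

\begin{lem}\label{lem:paths}
Let $0<\beta<1$, $r=\beta/(1+\beta^2)$ and $i,j\ge0$. The sum of $r^{|y|}$ over the $\pm1$ paths $y$ that start at $0$, have minimum $-i$ and end at $j-i$ is $(1+\beta^2)\beta^{i+j}$. Each such path has $\spn(y)=i+j$.
\end{lem}

\begin{IEEEproof}
The sum over paths that return to their starting level without going below it is the Catalan series
\[
f=\frac{1-\sqrt{1-4r^2}}{2r^2}=1+\beta^2.
\]
Mark the $i$ steps at which $y$ first reaches $-1,\ldots,-i$, and the $j$ steps at which it leaves $-i,\ldots,j-i-1$ for the last time. These steps cut $y$ into $i+j+1$ pieces, each an arbitrary path of the kind counted by $f$. The sum is therefore $r^{i+j}f^{i+j+1}=f\beta^{i+j}$. The last assertion is the definition of $\spn(y)$.
\end{IEEEproof}

\begin{lem}\label{lem:beta}
Let $\mu,z\in(0,1)$, and put
\[
\tau=\frac1{\Phi(\mu,z)},\qquad\beta=\frac{1-z}{\tau-z/\mu},\qquad r=\frac{\beta}{1+\beta^2}.
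\]
Then $0<\beta<1/\tau<1$, $0<r<\mu/2$, and
\begin{align}
z(1-2r/\mu)(1+\beta^2)=(1-\tau\beta)^2.\label{eq:double}
\end{align}
\end{lem}

\begin{IEEEproof}
The bounds on $\beta$ follow from $\mu\tau>1$. Consider the quadratic
\begin{align*}
Q(X)&=(1-\tau X)^2-z(1+X^2-2X/\mu)\\
&=(1-z)-2(\tau-z/\mu)X+(\tau^2-z)X^2.
\end{align*}
One quarter of its discriminant is
\[
\frac{z}{\mu^2}\Bigl((\mu\tau-1)^2-(1-\mu^2)(1-z)\Bigr)=0.
\]
Its double root is therefore $(1-z)/(\tau-z/\mu)=\beta$, and $Q(\beta)=0$ is (\ref{eq:double}). The right-hand side of (\ref{eq:double}) is positive, so $r<\mu/2$.
\end{IEEEproof}

\end{document}
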